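# Beyond the rate $LR/k$: the complexity of proximal splitting for sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse recovery models are commonly solved by alternating between two proximity operators. The standard error bound after $k$ iterations is of order $LR/k$, where $R$ bounds the norm of a solution and $L$ bounds the subgradients of the objective. We show that both radii can be replaced by entropy numbers. If a solution lies in a convex set $X\subset\mathbb R^n$ and the subgradients lie in a convex set $Y$, then $O(k)$ calls of the same two operators give error $O(e_k(X)e_k(Y)\log^2 n/k)$. The method is a cutting plane scheme whose search point is a mean under the Gibbs measure of a Moreau envelope. We also prove a lower bound of product form for randomized methods. The two bounds determine the complexity, up to logarithmic factors, for all pairs of sign-invariant or orthogonally invariant sets. In particular, minimizing the nuclear norm of a $p\times p$ matrix over a convex set to relative accuracy $\varepsilon\in[p^{-2},1]$ takes $\Theta(\min\{\sqrt p/\varepsilon,(p/\varepsilon)^{2/3}\})$ projections.

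*Keywords:* Sparse recovery, Moreau envelope, Proximal splitting, Oracle complexity, Entropy numbers.

## 1. Introduction

**1.1. Background.** Compressed sensing recovers a sparse vector by minimizing the $\ell_1$ norm over a closed convex set $\mathcal C$ of signals consistent with the data. Low-rank recovery does the same with the nuclear norm:

$$\text{minimize } \|x\|_1 \ \text{ or }\ \|x\|_*\qquad\text{subject to } x\in\mathcal C. \tag{1}$$

Both models are instances of

$$\text{minimize}\quad H(x)=h(Ax)+g(x), \tag{2}$$

where $h$ is convex and Lipschitz, $g$ is closed and convex, and $A$ is linear. In (1), $A=I$ and $g$ is the indicator function of $\mathcal C$.

Yu and Peng [1] solve (2) with $A=I$ by replacing $h$ with its Moreau envelope. Their method applies the proximity operators of $h$ and $g$ once per iteration and has error $O(\log k/k)$. In (1), the data enter only through the projection onto $\mathcal C$, which may be expensive. For basis pursuit it is a linear system, and for the Dantzig selector it is a Lasso problem [1, Appendix A].

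We ask how many such steps are really needed. The usual analysis retains only two numbers: the Lipschitz constant $L$ of $h$ and the norm $R$ of a solution. A sparse recovery model tells us much more, since its solution lies in an $\ell_1$ ball or a nuclear norm ball. Our goal is to find the rate as a function of the sets that contain the solution and the subgradients.

**1.2. Related first-order methods.** Error $O(LR/k)$ is attained by smoothing [2], by primal-dual splitting [3], and by adaptive smoothing [4]. It is optimal when only $L$ and $R$ are known and the dimension is large [5]. For (1), it gives relative accuracy $\varepsilon$ with $O(\sqrt n/\varepsilon)$ projections for vectors and $O(\sqrt p/\varepsilon)$ for matrices. For affine $\mathcal C$, the $\ell_1$ model can also be solved with about $n^{1/3}\varepsilon^{-2/3}$ weighted least squares problems [6, 7], but the weights change from step to step.

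Recent work improves classical rates by exploiting a small domain. Karmarkar, O'Carroll and Sidford [8] do so for matrix games, using the linearity of the oracle. Bullins, Guzmán, Martínez-Rubio and Molina [9] treat Lipschitz functions with a subgradient oracle. Ouyang [10] obtains the rate $k^{-3}$ for quadratics on the $\ell_1$ ball, and Loginov et al. [11] study smooth functions there. A rate $k^{-3}$, applied to the squared distance from $\mathcal C$, already gives the exponents in our upper bound for the $\ell_1$ norm, so we do not claim those exponents as new. To our knowledge, the following are new: the simultaneous gain from both sets for arbitrary proximity operators, the bound by entropy numbers, and the matching lower bounds.

We build on several existing ideas. Our cuts are the separators of projective splitting [12, 13], and the output is formed as in the theory of accuracy certificates [14]. Mean widths and volumes of enlarged sets serve as potentials for nested convex sets in [15, 16]. Mourtada [17] relates the Wills functional to covering numbers. The halving argument in Lemma 3.3 comes from the theory of approximately convex sets [18]. The lower bound adapts the idea of Braverman, Hazan, Simchowitz and Woodworth [19] that the unexplored part of a random matrix controls its least singular value.

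**1.3. Our contributions.** There are three results.

First, Theorem 3.4 bounds the error for any two compact convex sets by a product of one factor for each set. Each factor may be chosen to depend on the radius, the Gaussian width or the entropy numbers. Radii give back $LR/k$.

Second, Theorem 4.4 gives a lower bound of product form. It holds for randomized methods, even if $A=I$, $h$ is known and $g$ is the indicator function of an affine set.

Third, Theorem 5.1 shows that the two bounds agree up to logarithms for the unit balls of all sign-invariant and orthogonally invariant norms. For (1), Theorem 5.2 gives the following numbers of projections, up to constant factors.

| Norm | Smoothing | Upper bound | Lower bound |
|---|---|---|---|
| $\ell_1$ on $\mathbb R^n$, $n^{-1}\le\varepsilon\le1$ | $\sqrt n/\varepsilon$ | $(n\log n/\varepsilon^2)^{1/3}$ | $(n/\varepsilon^2)^{1/3}$ |
| Nuclear on $\mathbb R^{p\times p}$, $p^{-2}\le\varepsilon\le1$ | $\sqrt p/\varepsilon$ | $\min\{\sqrt p/\varepsilon,(p/\varepsilon)^{2/3}\}$ | the same |

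Thus smoothing is optimal for the nuclear norm down to accuracy $p^{-1/2}$, and not beyond it. All results count oracle calls. The remaining work in an iteration of our method is much greater than in [1].

**1.4. Organization.** Section 2 collects definitions and known facts. Section 3 presents the method, and Section 4 proves the lower bound. Section 5 applies both to sparse recovery, and Section 6 concludes. An estimate for random subspaces is proved in Appendix A.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball. The projection onto a closed convex set $K$ is $\mathcal P_K$, and its indicator function is $\delta_K$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n\ge2$, and $\xi_E$ is a standard Gaussian vector in the subspace $E$.

**Definition 2.1** (Moreau envelope). For a proper closed convex function $f$ and $\beta>0$, set
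$$f^\beta(x)=\min_y\Big\{f(y)+\tfrac1{2\beta}\|y-x\|^2\Big\}.$$
The minimizer is $\operatorname{prox}_{\beta f}(x)$. If $u=\operatorname{prox}_{\beta f}(x)$, then $(x-u)/\beta\in\partial f(u)$.

**Definition 2.2** (complexity). Let $X,Y\subset\mathbb R^n$ be nonempty compact convex sets. An *instance* is a problem (2) in which:

- $A$ is an $n\times n$ matrix of operator norm at most one;
- $h:\mathbb R^n\to\mathbb R$ is convex, with all subgradients in $Y$;
- $g$ is proper, closed and convex, and $H$ has a minimizer in $X$.

A method knows $X$ and $Y$. In one iteration it may call each of the two proximity operators once, and multiply twice by each of $A$ and $A^*$. We let $N(X,Y,\varepsilon)$ be the least number of iterations with which a randomized method finds, on every instance and with probability at least $2/3$, a point $x$ with $H(x)\le\min H+\varepsilon$.

**Definition 2.3** (sizes of a set). Let $X\subset\mathbb R^n$ be nonempty, compact and convex.

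- The *radius* $R(X)$ is the least radius of a ball containing $X$.
- The *Gaussian width* is $w(X)=\mathbb E\max_{x\in X}\langle\xi_{\mathbb R^n},x\rangle$.
- The *entropy number* $e_k(X)$ is the least $\rho$ such that $2^k$ balls of radius $\rho$ with centers in $X$ cover $X$.

If $X=-X$, let $\|\cdot\|_X$ be its gauge. The mean radius of its largest $m$-dimensional section is
$$b_m(X)=\max_{\dim E=m}\big(\mathbb E\|\theta_E\|_X\big)^{-1},$$
where $\theta_E$ is uniform on the unit sphere of $E$. We put $b_m(X)=0$ for $m>n$.

Averaging over subspaces shows that $b_m(X)$ is nonincreasing in $m$. If $b_m(X)>0$, Jensen's inequality shows that every subspace $E$ of a maximizing subspace satisfies
$$\mathbb E\|\xi_E\|_X\le\sqrt m/b_m(X). \tag{3}$$

The *Wills functional* of a nonempty compact set $T\subset\mathbb R^d$ is
$$W(T)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(\omega,T)^2/2}\,d\omega.$$
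It is monotone, translation invariant, subadditive over unions and multiplicative over Cartesian products. It equals one on a point.

We use the following classical results.

**Proposition 2.4.**

(a) (Prékopa, Grünbaum; see [20].) Marginals of log-concave functions are log-concave. A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean.

(b) (McMullen; see [21].) If $T$ is compact and convex, then $W(T)\le e^{w(T)}$.

(c) (Low $M^*$ estimate; see [22].) If $T\subset\mathbb R^d$ is a symmetric convex body and $m\le d/2$, some $m$-dimensional subspace $F$ satisfies $T\cap F\subset Cw(T)d^{-1/2}B$.

(d) (Kashin; see [22].) If $m\le d/2$, then $\|x\|_1\ge c\sqrt d\,\|x\|$ on some $m$-dimensional subspace of $\mathbb R^d$.

## 3. A cutting plane method based on the Moreau envelope

### 3.1. The method

The method maintains a convex set $K$ of pairs $(x,y)$ that could still refute the accuracy of its output. To choose a search point, it compares $K$ with a fixed compact convex set $Z\subset\mathbb R^d$. For a nonempty compact convex set $K\subset\mathbb R^d$, define
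$$F_K(\omega)=\big(\delta_Z+\delta_K^1\big)^1(\omega)=\min_{a\in Z,\ z\in K}\Big\{\tfrac12\|\omega-a\|^2+\tfrac12\|z-a\|^2\Big\}. \tag{4}$$
Let $(a(\omega),z(\omega))$ be the unique minimizer. The *mass* and the *center* of $K$ are
$$V(K)=(2\pi)^{-d/2}\int e^{-F_K(\omega)}\,d\omega,\qquad \operatorname{cen}(K)=\frac{\int z(\omega)e^{-F_K(\omega)}\,d\omega}{\int e^{-F_K(\omega)}\,d\omega}.$$
The integral accounts for $Z$ through its Wills functional. The inner envelope accounts for the rest of $K$ through its squared distance from $Z$, which does not involve the dimension.

**Algorithm 1.**

*Input:* the sets $X,Y$; scales $\alpha,\alpha'>0$; compact convex sets $X_0,Y_0\subset\mathbb R^n$.

Set $\beta=\alpha/\alpha'$ and $\varepsilon=32\alpha\alpha'$. Represent a pair $(x,y)$ by $z=(x/\alpha,y/\alpha')\in\mathbb R^{2n}$. In these coordinates let $K_0=X\times Y$ and $Z=X_0\times Y_0$.

*For* $t=1,2,\dots$, until $K_t$ is empty, let $(x_t,y_t)$ be the pair represented by $\operatorname{cen}(K_{t-1})$, and compute
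$$\begin{aligned}
u_t&=\operatorname{prox}_{\beta g}(x_t-\beta A^*y_t), & r_t&=(x_t-u_t)/\beta-A^*y_t,\\
v_t&=\operatorname{prox}_{\beta h}(Ax_t+\beta y_t), & s_t&=(Ax_t-v_t)/\beta+y_t,
\end{aligned}$$
$$\psi_t(x,y)=\langle r_t,u_t-x\rangle+\langle s_t,v_t-Ax\rangle+\langle y,Au_t-v_t\rangle,$$
$$K_t=K_{t-1}\cap\{\psi_t\ge\varepsilon\}.$$

*Output:* $\bar u=\sum_t\lambda_tu_t$, where $\lambda$ is a probability vector such that $\sum_t\lambda_t\psi_t<\varepsilon$ on $X\times Y$.

The functions $\psi_t$ are affine. On termination $\max_{X\times Y}\min_t\psi_t<\varepsilon$, so $\lambda$ exists by the minimax theorem.

### 3.2. The rate of convergence

We need three lemmas. The first shows that every cut is deep and that the output is accurate.

**Lemma 3.1.** In Algorithm 1:

(a) $\psi_t(x,y)\le\frac1{2\beta}\|x-x_t\|^2+\frac\beta2\|y-y_t\|^2$ for all $x,y$. Hence every point of $K_t$ has distance at least $8$ from $\operatorname{cen}(K_{t-1})$.

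(b) On termination, $\bar u\in\operatorname{dom}g$ and $H(\bar u)<H(x)+\varepsilon$ for every $x\in X$.

*Proof:* Put $\Delta=x-x_t$ and $\Delta'=y-y_t$. We have
$$\beta\psi_t(x,y)=\langle\beta(r_t+A^*y),u_t-x\rangle+\langle\beta(s_t-y),v_t-Ax\rangle.$$
Applying $4\langle a,b\rangle\le\|a+b\|^2$ to each term gives
$$4\beta\psi_t(x,y)\le\|\Delta-\beta A^*\Delta'\|^2+\|A\Delta+\beta\Delta'\|^2\le2\|\Delta\|^2+2\beta^2\|\Delta'\|^2,$$
because the cross terms cancel and $A$ is a contraction. In the scaled coordinates this reads $\psi_t\le\frac12\alpha\alpha'\|z-\operatorname{cen}(K_{t-1})\|^2$, which proves (a).

For (b), note that $r_t\in\partial g(u_t)$ and $s_t\in\partial h(v_t)$. In particular $\bar u\in\operatorname{dom}g$. With $\bar v=\sum_t\lambda_tv_t$, convexity gives, for $(x,y)\in X\times Y$,
$$\varepsilon>\sum_t\lambda_t\psi_t(x,y)\ge g(\bar u)+h(\bar v)+\langle y,A\bar u-\bar v\rangle-H(x).$$
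Take $y\in\partial h(A\bar u)\subset Y$. Then $h(\bar v)+\langle y,A\bar u-\bar v\rangle\ge h(A\bar u)$. ♯

The second lemma shows that a deep cut removes a fixed fraction of the mass. The law of $z(\omega)$ need not be log-concave. The key point is that $z(\omega)-\omega$ has bounded fluctuations in every direction.

**Lemma 3.2.** Let $K'\subset K$ be nonempty compact convex sets.

(a) $e^{-\operatorname{dist}(K,Z)^2/2}\le V(K)\le W(Z)$.

(b) If $\operatorname{dist}(\operatorname{cen}(K),K')\ge8$, then $V(K')\le e^{-1/4}V(K)$.

*Proof:* For (a), insert a closest pair $(a,z)$ in (4) to get the lower bound. Drop the second square to get the upper bound.

For (b), choose a unit vector $\theta$ with $\langle\theta,z-\operatorname{cen}(K)\rangle\ge8$ for all $z\in K'$. Let $\omega$ have density proportional to $e^{-F_K}$, which is log-concave. Put $\zeta=z(\omega)-\omega$. For $s\in\mathbb R^d$ define
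$$F(\omega,s)=\min_{a\in Z,\ z\in K}\Big\{\tfrac12\|\omega-a-s\|^2+\tfrac12\|z-a+s\|^2\Big\},\qquad I(s)=\int e^{-F(\omega,s)}\,d\omega.$$
The function $F$ is jointly convex. Proposition 2.4(a) therefore gives $I(\theta)I(-\theta)\le I(0)^2$.

Inserting $(a(\omega),z(\omega))$ in the minimum yields
$$F(\omega,s)\le F_K(\omega)+\langle\zeta,s\rangle+\|s\|^2.$$
Thus $\mathbb Ee^{-\langle\zeta,s\rangle}\le e^{\|s\|^2}I(s)/I(0)$. Taking $s=\pm\theta$ and using Jensen's inequality, we get
$$\mathbb Ee^{\langle\zeta-\mathbb E\zeta,\theta\rangle}\le\mathbb Ee^{\langle\zeta,\theta\rangle}\;\mathbb Ee^{-\langle\zeta,\theta\rangle}\le e^2.$$
Hence $\langle\zeta-\mathbb E\zeta,\theta\rangle>4$ with probability at most $e^{-2}$. By Proposition 2.4(a), $\langle\omega-\mathbb E\omega,\theta\rangle\le0$ with probability at least $e^{-1}$. Moreover,
$$z(\omega)-\operatorname{cen}(K)=(\zeta-\mathbb E\zeta)+(\omega-\mathbb E\omega).$$
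It follows that $\operatorname{dist}(z(\omega),K')\ge4$ with probability at least $e^{-1}-e^{-2}>0.23$.

Now move the minimizer in (4) by $(\Delta_a,\Delta_z)$ within $Z\times K$. By first-order optimality, the objective increases by at least
$$\tfrac12\|\Delta_a\|^2+\tfrac12\|\Delta_z-\Delta_a\|^2\ge\tfrac14\|\Delta_z\|^2.$$
So $F_{K'}(\omega)\ge F_K(\omega)+\frac14\operatorname{dist}(z(\omega),K')^2$ for every $\omega$. Therefore
$$V(K')/V(K)\le1-0.23(1-e^{-4})<e^{-1/4}.\qquad ♯$$

The third lemma supplies $X_0$ and $Y_0$. Put $J=\lceil\log_2(n+1)\rceil$ and, for $k\ge1$,
$$\alpha_k(X)=\min\Big\{\frac{R(X)}{\sqrt k},\ \frac{w(X)}k,\ \frac{8J\,e_k(X)}{\sqrt k}\Big\}. \tag{5}$$

**Lemma 3.3.** If $\alpha>0$ and $\alpha\ge\alpha_k(X)$, there is a compact convex set $X_0$ with
$$X\subset X_0+\alpha\sqrt k\,B\qquad\text{and}\qquad W(X_0/\alpha)\le e^k.$$

*Proof:* If the minimum in (5) is the first term, let $X_0$ be the center of a smallest enclosing ball. If it is the second, take $X_0=X$ and use Proposition 2.4(b).

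In the third case, let $\rho=e_k(X)$. Choose a $\rho$-net $\Lambda\subset X$ of at most $2^k$ points, and put $X_0=\operatorname{conv}\Lambda$. The required inclusion holds since $\rho\le\alpha\sqrt k$.

For $a,a',a''\in\Lambda$, the set $([a,a']-a'')\cap\rho B$ is a segment or is empty. Let $T$ be the convex hull of all these sets. It is the convex hull of at most $2^{3k+1}$ points of $\rho B$, so
$$w(T)\le\rho\sqrt{2(3k+1)\log2}\le2.4\,\rho\sqrt k.$$
Since $X$ is convex, every point of $[a,a']$ is within $\rho$ of $\Lambda$. Thus $[a,a']\subset\Lambda+T$.

We claim that a convex combination of at most $2^j$ points of $\Lambda$ lies in $\Lambda+jT$. This is clear for $j=0$. For the induction step, split a combination of $2^{j+1}$ points into two halves. It then lies in $[a,a']+jT\subset\Lambda+(j+1)T$ for some $a,a'\in\Lambda$.

Carathéodory's theorem now gives $X_0\subset\Lambda+JT$. By Proposition 2.4(b),
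$$W(X_0/\alpha)\le2^k\,W(JT/\alpha)\le\exp\big(k\log2+2.4J\rho\sqrt k/\alpha\big)\le e^{(\log2+0.3)k}\le e^k.\qquad ♯$$

**Theorem 3.4.** Let $X,Y\subset\mathbb R^n$ be nonempty compact convex sets and $k\ge1$. Take positive numbers $\alpha\ge\alpha_k(X)$ and $\alpha'\ge\alpha_k(Y)$, with $X_0,Y_0$ from Lemma 3.3. Then Algorithm 1 stops after at most $12k+1$ iterations, and
$$H(\bar u)<H(x)+32\alpha\alpha'\qquad\text{for all }x\in X. \tag{6}$$
This holds whether or not $X$ contains a minimizer. In particular, if neither set is a point, a deterministic method with $12k+1$ iterations achieves on every instance
$$H(\bar u)-\min H\le32\,\alpha_k(X)\,\alpha_k(Y)\le C\log^2n\;\frac{e_k(X)\,e_k(Y)}k. \tag{7}$$

*Proof:* Lemma 3.3 gives $W(Z)\le e^{2k}$ and $K_0\subset Z+\sqrt{2k}\,B$. If $K_t$ is nonempty, Lemmas 3.1(a) and 3.2 give
$$e^{-k}\le V(K_t)\le e^{-t/4}V(K_0)\le e^{2k-t/4}.$$
Hence $t\le12k$. Lemma 3.1(b) gives (6), and (7) follows from (5). ♯

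## 4. A lower bound for randomized methods

The hard instances are random affine sets in a space of dimension proportional to the number of queries. This small dimension lets us place them in the largest sections of $X$ and $Y$.

For subspaces $F$ and $M$, put
$$\sigma(F,M)=\min\{\|\mathcal P_My\|:y\in F,\ \|y\|=1\}.$$
This is symmetric in $F$ and $M$ when their dimensions agree. The following estimate is proved in Appendix A.

**Lemma 4.1.** Let $F\subset\mathbb R^\nu$ have dimension $d\ge2$. Let $M$ be a uniformly random subspace of dimension $q\in\{d,d+1\}$, where $4q\le\nu\le16d$. Then:

(a) $\mathbb P(\sigma(F,M)\le t/d)\le Ct^{q-d+1}$ for $t>0$.

(b) If $q=d$, then $\mathbb P(\sigma(F,M)\le t/d)\ge ct-e^{-d/8}$ for $0<t\le1$.

In the next two lemmas, $E$ and $F$ are orthogonal subspaces of dimensions $7m$ and $m$, and $M$ is a uniformly random subspace of $E\oplus F$ of dimension $m+1$. Almost surely $M\cap E$ is a line. We first show that this line is hard to find.

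**Lemma 4.2.** There are absolute constants $t_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let a method make at most $m/2$ adaptive queries to $\mathcal P_M$. The probability that the span of the answers contains a unit vector $v$ with $\|\mathcal P_Fv\|\le t_0/m$ is at most $0.05$.

*Proof:* Fix the random choices of the method. We may assume that all queries lie in $E\oplus F$. Let $M_1$ be the span of the answers $\mathcal P_Mz$, and let $M_2$ be the span of the residuals $z-\mathcal P_Mz$. Let $S$ be the orthogonal complement of $M_1+M_2$ in $E\oplus F$.

Conditionally on the answers, $M=M_1\oplus M'$, where $M'$ is a uniformly random subspace of $S$. This follows by induction on the queries. A new query matters only through its component in $S$. The orthogonal maps of $S$ that fix this component and its projection onto $M'$ preserve both the law of $M'$ and the answer.

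Fix $t\le1$. Let $\mathcal E$ be the event that $M_1$ contains a unit vector $v$ with $\|\mathcal P_Fv\|\le t/m$, and condition on answers for which $\mathcal E$ holds. Put $j=\dim M_1$ and $d=\dim M'=m+1-j$. Then $m/2\le d\le m$ and $7m\le\dim S\le8m$.

The space $M_1\cap v^\perp$ has dimension $j-1$. Hence $F$ has a $d$-dimensional subspace $F'$ orthogonal to it. For a unit vector $y\in F'$,
$$\|\mathcal P_My\|^2=\langle y,v\rangle^2+\|\mathcal P_{M'}y\|^2\le t^2/m^2+\|\mathcal P_{M'}y\|^2. \tag{8}$$

If $\mathcal P_S$ is not injective on $F'$, then $\sigma(F',M')=0$. Otherwise $\sigma(F',M')\le\sigma(\mathcal P_SF',M')$, because $\mathcal P_S$ is a contraction. In either case Lemma 4.1(b) gives $\sigma(F',M')\le t/d\le2t/m$ with conditional probability at least $ct-e^{-m/16}$. By (8), this implies $\sigma(F,M)\le3t/m$.

Since $\dim M=\dim F+1$, Lemma 4.1(a) now yields
$$\mathbb P(\mathcal E)\,\big(ct-e^{-m/16}\big)\le\mathbb P\big(\sigma(F,M)\le3t/m\big)\le Ct^2.$$
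Choose $t=t_0$ small, and then $m_0$ large. ♯

Fix a unit vector $e\in E$ and define the affine set
$$\mathcal C_0=\{x\in M:\langle e,x\rangle=1\}.$$
Almost surely it meets $E$ in a single point $x^\circ$. By rotation invariance, $x^\circ$ has the law of $\xi_E/\langle e,\xi_E\rangle$.

**Lemma 4.3.** There is an absolute constant $c_0>0$ with the following property. Let $m\ge m_0$, and let $\|\cdot\|_\diamond$ be a norm on $E$. Suppose a method makes at most $m/2-2$ projections onto $\mathcal C_0$ and returns $x$. With probability at least $0.7$, both of the following hold:

(a) $\|x^\circ\|_\diamond\le200\,\mathbb E\|\xi_E\|_\diamond$;

(b) either $x\notin\mathcal C_0$ or $\|\mathcal P_Fx\|>c_0/\sqrt m$.

*Proof:* We have $|\langle e,\xi_E\rangle|<0.1$ with probability at most $0.08$. By Markov's inequality, $\|\xi_E\|_\diamond>20\,\mathbb E\|\xi_E\|_\diamond$ with probability at most $0.05$. So (a) fails with probability at most $0.13$.

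The identity
$$\mathcal P_{\mathcal C_0}z=\mathcal P_Mz+\big(1-\langle e,\mathcal P_Mz\rangle\big)\frac{\mathcal P_Me}{\|\mathcal P_Me\|^2}$$
lets us simulate the method using $\mathcal P_M$, with one extra query at $e$. Add a last query at $x$. If $x\in\mathcal C_0$, then $x$ lies in the span of the answers.

Each of the following events has probability at least $0.95$.

1. The span of the answers contains no vector $v$ as in Lemma 4.2.
2. $\|\mathcal P_Fu\|\ge t_1\|u\|/m$ for all $u\in M\cap e^\perp$, where $t_1$ is a small absolute constant. This is Lemma 4.1(a), since $M\cap e^\perp$ is a uniformly random $m$-dimensional subspace of $(E\oplus F)\cap e^\perp$.
3. $\|x^\circ\|\ge\sqrt m/2$. This follows from $\mathbb E\|x^\circ\|^{-2}=1/(7m)$ and Markov's inequality.

Put $c_0=\min\{t_0,t_1\}/4$. Suppose that the three events hold and (b) fails. Since $x-x^\circ\in M\cap e^\perp$ and $\mathcal P_Fx^\circ=0$, the second event gives $\|x-x^\circ\|\le\sqrt m/4$. The third gives $\|x\|\ge\sqrt m/4$. Then $v=x/\|x\|$ contradicts the first. Thus (b) fails with probability at most $0.15$. ♯

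**Theorem 4.4.** There are absolute constants $c_1>0$ and $C_1\in\mathbb N$ such that, for all symmetric compact convex sets $X,Y\subset\mathbb R^n$ and all $k\ge1$,
$$0<\varepsilon\le c_1\,\frac{b_{C_1k}(X)\,b_{C_1k}(Y)}k\quad\Longrightarrow\quad N(X,Y,\varepsilon)>k.$$
This remains true if $A=I$, $h$ is known and $g$ is the indicator function of an affine set.

*Proof:* Put $m=\max\{m_0,6\}\,k$ and $C_1=9\max\{m_0,6\}$, so that $k\le m/2-2$. Write $b=b_{9m}(X)$ and $b'=b_{9m}(Y)$. Both are positive.

Choose a $2m$-dimensional subspace $\tilde F$ of a subspace attaining $b'$, and define
$$h(x)=\max_{y\in Y\cap\tilde F}\langle y,x\rangle.$$
This function is nonnegative, vanishes on $\tilde F^\perp$ and has all subgradients in $Y$. On $\tilde F$ it is a norm. By (3), its unit ball has Gaussian width $\mathbb E\|\xi_{\tilde F}\|_Y\le3\sqrt m/b'$. Proposition 2.4(c) gives an $m$-dimensional subspace $F\subset\tilde F$ on which $h(u)\ge cb'\|u\|$.

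In a subspace attaining $b$, choose a $7m$-dimensional subspace $E$ orthogonal to $\tilde F$. By (3), $\mathbb E\|\xi_E\|_X\le3\sqrt m/b$. Set
$$\gamma=\frac b{600\sqrt m},\qquad g=\delta_{\gamma\mathcal C_0}.$$
A proximal call of $g$ amounts to one projection onto $\mathcal C_0$.

Apply Lemma 4.3 with the gauge of $X$. On its event, $\gamma x^\circ\in X$ and $H(\gamma x^\circ)=0$, so the problem is an instance with optimal value zero. On the same event, the output $x$ is either infeasible or satisfies
$$H(x)=h(\mathcal P_Fx)>cb'\gamma c_0/\sqrt m\ge c_1bb'/k.$$
Thus, with probability at least $0.7$, the random problem is an instance on which the method fails. A method that succeeds on every instance with probability at least $2/3$ cannot have this property. ♯

## 5. Applications to sparse recovery

### 5.1. Invariant sets

Call a compact convex set *invariant* in either of two cases:

- it is preserved by all sign changes of the coordinates in some orthonormal basis;
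- $n=p^2$ and, as a set of $p\times p$ matrices, it is preserved by left and right multiplication by orthogonal matrices.

Examples include the unit balls of weighted $\ell_q$ norms, group norms, sorted $\ell_1$ norms, Schatten norms and Ky Fan norms, together with their polars.

**Theorem 5.1.** Let $X,Y\subset\mathbb R^n$ be invariant, possibly in different senses, with radii $R$ and $L$. For $0<\varepsilon\le RL$, put
$$\kappa=\min\{m\ge1:\ b_m(X)\,b_m(Y)\le\varepsilon m\}.$$
Then
$$\lfloor c\kappa\rfloor\le N(X,Y,\varepsilon)\le C\kappa\log^4(nRL/\varepsilon).$$

*Proof:* Let $1\le k\le\frac12\min\{c_1,1/C_1\}\,\kappa$. Then $\kappa\ge2$ and $C_1k\le\kappa-1$. Monotonicity gives
$$b_{C_1k}(X)\,b_{C_1k}(Y)>\varepsilon(\kappa-1)\ge\varepsilon k/c_1.$$
Theorem 4.4 proves the lower bound.

For the upper bound, we claim that for $m\ge1$ and $0<\eta\le R$,
$$e_j(X)\le C\,b_m(X)\log n+2\eta\qquad\text{whenever }j\ge Cm\log(nR/\eta). \tag{9}$$

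Suppose first that $X$ is sign-invariant. Let $s_1\ge\dots\ge s_n$ be the absolute values of the coordinates of a point $x\in X$. Then $X$ contains a cube of half-side $s_i$ on $i$ coordinates. The mean of the maximum norm on the unit sphere of $\mathbb R^i$ is at most $C\sqrt{(\log n)/i}$. Hence, for $i>m$,
$$b_m(X)\ge b_i(X)\ge cs_i\sqrt{i/\log n}.$$
Summing over $i$ gives $\sum_{i>m}s_i^2\le Cb_m(X)^2\log^2n$. Thus $x$ is within $Cb_m(X)\log n$ of an $m$-sparse vector in $RB$. These vectors can be covered by $(3nR/\eta)^m$ balls of radius $\eta$. Moving the centers of the resulting cover into $X$ at most doubles its radius, which proves (9).

In the matrix case, let $s_i$ be the singular values of $x\in X$. Then $X$ contains every matrix that is supported on the first $i$ rows and has operator norm at most $s_i$. The matrices supported on these rows form a space of dimension $ip$. The mean operator norm on its unit sphere is at most $C/\sqrt i$. Therefore $s_i^2\le Cb_m(X)^2/i$ for $i>r=\lfloor m/p\rfloor$. The matrices of rank at most $r$ in $RB$ can be covered by $(9R/\eta)^{(2p+1)r}$ balls of radius $\eta$ [23, Lemma 3.1]. This proves (9) again.

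Apply (9) with $m=\kappa$, taking $\eta=\varepsilon/L$ for $X$ and $\eta=\varepsilon/R$ for $Y$. Since $b_\kappa(X)\le R$ and $b_\kappa(Y)\le L$, for $j\ge C\kappa\log(nRL/\varepsilon)$ we obtain
$$e_j(X)e_j(Y)\le C\log^2n\,\Big(b_\kappa(X)+\frac\varepsilon L\Big)\Big(b_\kappa(Y)+\frac\varepsilon R\Big)\le C\varepsilon\kappa\log^2n.$$
By (7), the error after $12j+1$ iterations is at most $C\varepsilon\kappa\log^4n/j$. This is at most $\varepsilon$ when $j$ is a sufficiently large multiple of $\kappa\log^4(nRL/\varepsilon)$. ♯

### 5.2. Compressed sensing and low-rank recovery

For either norm in (1), let $P(\varepsilon)$ be the least number of projections with which a randomized method finds a feasible point of norm at most $1+\varepsilon$ times the optimum. We require success with probability at least $2/3$ for every nonempty closed convex set $\mathcal C$. No bound on the solution is given to the method.

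**Theorem 5.2.** Let $n$ and $p$ exceed an absolute constant.

(a) For the $\ell_1$ norm on $\mathbb R^n$ and $n^{-1}\le\varepsilon\le1$,
$$c\,(n/\varepsilon^2)^{1/3}\le P(\varepsilon)\le C\,(n\log n/\varepsilon^2)^{1/3}.$$

(b) For the nuclear norm on $\mathbb R^{p\times p}$ and $p^{-2}\le\varepsilon\le1$,
$$P(\varepsilon)=\Theta\big(\min\{\sqrt p/\varepsilon,\ (p/\varepsilon)^{2/3}\}\big).$$

The upper bounds are attained deterministically. The lower bounds hold for affine sets, and hence for noiseless measurements with orthonormal rows.

*Proof of the upper bounds:* Let $X$ be the ball of radius $\rho$ in the objective norm, and let $Y$ be the dual unit ball.

- In (a), $w(X)\le\rho\sqrt{2\log(2n)}$ and $R(Y)=\sqrt n$.
- In (b), $R(X)=\rho$, $w(X)\le2\rho\sqrt p$ and $R(Y)=\sqrt p$.

For $\tau>0$, Theorem 3.4 therefore gives a routine using, respectively,
$$O\big(1+(n\log n/\tau^2)^{1/3}\big)\quad\text{or}\quad O\big(1+\min\{\sqrt p/\tau,(p/\tau)^{2/3}\}\big) \tag{10}$$
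projections. Its output is always feasible. If the optimal value $H^*$ is at most $\rho$, the output has norm at most $H^*+\tau\rho$.

It remains to find $\rho$. If $\mathcal P_{\mathcal C}(0)=0$, we are done. Otherwise its Euclidean norm and its objective norm give bounds $\ell\le H^*\le U$. Their ratio $\Gamma=U/\ell$ is at most $\sqrt n$, respectively $\sqrt p$.

While $\Gamma>256$, run the routine with $\rho=\sqrt{\ell U}$ and $\tau=\Gamma^{1/4}$. If the output has norm at most $(1+\tau)\rho$, replace $U$ by this number. Otherwise $H^*>\rho$, and we replace $\ell$ by $\rho$. The new ratio is at most $2\Gamma^{3/4}\le\Gamma/2$.

Read backwards, the values of $\tau$ grow at least geometrically. By (10), these runs cost $O((n\log n)^{1/3})$, respectively $O(\sqrt p)$, projections in total. A final run with $\rho=U$ and $\tau=\varepsilon/256$ completes the method.

*Proof of the lower bounds:* In both cases we take $\mathcal C=\gamma\mathcal C_0+\mathcal D$, where $\mathcal D$ is a known affine subset of $(E\oplus F)^\perp$. A projection onto $\mathcal C$ then amounts to one onto $\mathcal C_0$. We apply Lemma 4.3, with the objective norm, to the component of the output in $E\oplus F$ divided by $\gamma$.

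For (a), let $m_0\le m\le n/28$, and write $\mathbb R^n=\mathbb R^{7m}\times\mathbb R^{7m}\times\mathbb R^{n-14m}$. Put
$$E=\{(a,-a,0)\},\qquad \mathcal D=\Big\{(a',a',0):2\sum_ia_i'=1\Big\}.$$
Choose $F$ in the third factor by Proposition 2.4(d). The entries of the first two blocks of any $x\in\mathcal C$ sum to one, so
$$\|x\|_1\ge1+c\sqrt n\,\|\mathcal P_Fx\|.$$

We have $\mathbb E\|\xi_E\|_1\le10m$. With $\gamma=1/(2000m)$, Lemma 4.3(a) gives $\gamma x^\circ=(a,-a,0)$ with $2\|a\|_1\le1$. Choosing a point of $\mathcal D$ with $a'_i\ge|a_i|$ for all $i$ shows that $H^*=1$. By Lemma 4.3(b), a feasible output has norm greater than $1+c\sqrt n/m^{3/2}$.

Take $m$ to be the integer part of a small constant times $(n/\varepsilon^2)^{1/3}$. This is in the permitted range, and any method with at most $m/2-2$ projections fails with probability at least $0.7$.

For (b), let $q=\lfloor p/3\rfloor$, $m_0\le m\le q^2/7$ and $j=\lceil7m/q\rceil$. Use block diagonal matrices with blocks of orders $2q$ and $p-2q$. The elements of $E$ and $\mathcal D$ have second block zero, and their first blocks are, respectively,
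$$\begin{pmatrix}0&a\\a^*&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix},\quad\operatorname{tr}D_1+\operatorname{tr}D_2=1.$$
Here $a$ ranges over a $7m$-dimensional space of $q\times q$ matrices supported on the first $j$ rows.

Apply Proposition 2.4(c) to the nuclear norm ball of the second block. It gives an $m$-dimensional space $F$ on which $\|u\|_*\ge c\sqrt p\,\|u\|$. Since the nuclear norm dominates the trace, every $x\in\mathcal C$ satisfies
$$\|x\|_*\ge1+c\sqrt p\,\|\mathcal P_Fx\|.$$

The matrices in $E$ have rank at most $2j$, so $\mathbb E\|\xi_E\|_*\le\sqrt{14jm}$. Put $\gamma=1/(200\sqrt{14jm})$. By Lemma 4.3(a), the block $a$ of $\gamma x^\circ$ satisfies $2\|a\|_*\le1$. Choose
$$D_1=(aa^*)^{1/2}+tI,\qquad D_2=(a^*a)^{1/2}+tI,$$
with $t\ge0$ making the total trace one. The resulting feasible matrix is positive semidefinite, so $H^*=1$.

By Lemma 4.3(b), a feasible output has error greater than
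$$\frac{c\sqrt p}{m\sqrt j}\ge c\min\Big\{\frac{\sqrt p}m,\ \frac p{m^{3/2}}\Big\}.$$
Take $m$ to be the integer part of a small constant times $\min\{\sqrt p/\varepsilon,(p/\varepsilon)^{2/3}\}$, and conclude as in (a). ♯

### 5.3. Structured sparsity

Two further examples show the roles of the product and of the entropy term in Theorem 3.4.

For jointly sparse signals, let $X$ be the unit ball of the norm $\sum_i\max_j|x_{ij}|$ on $p\times p$ arrays, and let $Y$ be its polar. Both radii equal $\sqrt p$, so the classical error bound is $O(p/k)$. On the other hand, $w(X)=O(p)$ and $w(Y)=O(p\sqrt{\log p})$. Using both widths in (7) gives error $O(p^2\sqrt{\log p}/k^2)$. Using only one gives a rate $k^{-3/2}$.

For signals of bounded variation, let
$$X=\Big\{x\in[-1,1]^n:\sum_i|x_{i+1}-x_i|\le1\Big\},\qquad Y=LB.$$
The radius and the width of $X$ are of order $\sqrt n$, while $e_k(X)\le C\sqrt n/k$ [24]. The entropy term improves the classical bound $O(L\sqrt n/k)$ to $O(L\sqrt n\log n/k^2)$, with no smoothness assumption on $h$ or $g$.

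## 6. Conclusions

The rate $LR/k$ is the Euclidean case of a product law. The set containing the solution and the set containing the subgradients each contribute one factor, and entropy numbers bound both factors. For invariant sets this law is sharp up to logarithms. For nuclear norm minimization it gives the number of projections up to a constant.

Three questions remain open. Our bounds are not shown to match for arbitrary convex sets. A factor $(\log n)^{1/3}$ separates them for the $\ell_1$ norm. Finally, each iteration requires a mean under a log-concave density, so we make no claim of an improved running time; an inexpensive substitute for this center would be needed in practice.

## Appendix A

*Proof of Lemma 4.1:* Assume that $F$ is spanned by the first $d$ coordinate vectors. Let $M$ be the range of a standard Gaussian $\nu\times q$ matrix $\Gamma$, with polar decomposition $\Gamma=US$. The frame $U$ is independent of $S$. Let $G$ consist of the first $d$ rows of $\Gamma$, and let $s_{\min}(G)$ be its $d$-th singular value. Then
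$$s_{\min}(S)\,\sigma(F,M)\le s_{\min}(G)\le s_{\max}(S)\,\sigma(F,M). \tag{11}$$
We use the standard estimates [25]
$$\mathbb Es_{\max}(S)\le\sqrt\nu+\sqrt q,\qquad \mathbb P\big(s_{\min}(S)<\sqrt\nu-\sqrt q-u\big)\le e^{-u^2/2}\quad(u>0),$$
and the following consequence of [26, Proposition A.3]:
$$\mathbb P\big(s_{\min}(G)\le u\big)\le(e\sqrt q\,u)^{q-d+1}.$$

By Markov's inequality, $s_{\max}(S)\le3\sqrt\nu\le12\sqrt d$ with probability at least $1/2$. Independence and (11) give
$$\mathbb P\big(\sigma(F,M)\le t/d\big)\le2\,\mathbb P\big(s_{\min}(G)\le12t/\sqrt d\big)\le Ct^{q-d+1}.$$
This proves (a).

For (b), write $G=(g_1\ \ G_1)$, where $g_1$ is the first column. Put $x=(1,-G_1^\dagger g_1)$, where $G_1^\dagger$ is the pseudoinverse. The vector $Gx$ is the component of $g_1$ orthogonal to the range of $G_1$. Its norm is therefore the absolute value of a standard normal variable, independent of $x$.

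By Hotelling's law, $\|G_1^\dagger g_1\|^2$ is distributed as a ratio $\chi^2_{d-1}/\chi^2_2$ of independent chi-square variables. Hence $\|x\|\ge\sqrt d$ with probability at least $c$. Since $s_{\min}(G)\le\|Gx\|/\|x\|$, we obtain
$$\mathbb P\big(s_{\min}(G)\le t/(2\sqrt d)\big)\ge ct.$$
Finally, $s_{\min}(S)\ge\sqrt\nu/4\ge\sqrt d/2$ except with probability at most $e^{-\nu/32}\le e^{-d/8}$. Together with (11), this proves (b). ♯
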